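\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\scl}{\operatorname{sc}}

\title{Time-integrated Optimal Transport for Scalar Series in Almost-Linear Time:\\ High-Accuracy Planar Transport for All Smooth Non-degenerate Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-integrated Optimal Transport (TiOT) compares two time series by maximizing a transport cost over the weight between time and value. We prove that, for every fixed rational $p\ge1$ and all constants $A,\gamma>0$, TiOT between scalar series with $N$ samples and $O(\log N)$-bit data can be solved deterministically to additive error $N^{-A}$ in time $O(N^{1+\gamma})$. For integer $p$ we obtain an exact saddle point. The result follows from a general theorem: discrete optimal transport in the plane can be solved to this accuracy, in this time, for every fixed, efficiently evaluable $C^\infty$ cost whose mixed Hessian is invertible on a compact domain. No Ma--Trudinger--Wang condition is needed, and the Laguerre diagrams of the cost may have quadratic complexity. The main ingredient is a structure theorem. For any feasible potentials, the nearly tight pairs can be covered by nearly tight complete bipartite graphs of almost-linear total size. We show that this statement is false in dimension three and for degenerate planar costs. The constants in our bounds are very large.
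\end{abstract}

\section{Introduction}
\label{sec: intro}
A scalar time series can be viewed as a measure on the value--time plane, and two series can then be compared by optimal transport (OT) \cite{Thorpe,TAOT}. The outcome depends on the relative weight of the two coordinates. Nguyen, Chu and Toh \cite{NCT} remove this parameter by maximizing over it, and call the resulting metric Time-integrated Optimal Transport.

Their main obstacle is computation. For series of lengths $m$ and $n$, their exact formulation is a linear program with $mn$ constraints. They therefore pass to an entropic approximation with parameter $\varepsilon$. Each iteration of their method takes order $mn$ operations, and their convergence bound is exponential in $1/\varepsilon$. For Dynamic Time Warping, the usual competitor, essentially quadratic time is necessary under the Strong Exponential Time Hypothesis, even for scalar series \cite{BK}. It is natural to ask whether TiOT meets the same barrier.

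We show that it does not, for any exponent $p$. The question leads beyond the quadratic cost. Fast geometric transport algorithms rely on the small complexity of weighted Voronoi (Laguerre) diagrams. Connectedness of Laguerre cells is governed by the Ma--Trudinger--Wang (MTW) condition \cite{MTW,Loeper,KM}, which the TiOT cost violates when $1<p<2$. Without this condition, a planar diagram can have quadratically many pieces (Remark~\ref{rem: laguerre}). Our main finding is that this does not affect the complexity of transport.

\paragraph{Our contributions}
Throughout, $N=m+n$, the data have $O(\log N)$ bits, and $A,\gamma>0$ are arbitrary constants.
\begin{enumerate}[label={-}]
\item We prove a covering theorem for the slack matrices of smooth non-degenerate planar costs (Propositions~\ref{prop: step} and~\ref{prop: hierarchy}). Its core is a sparsity bound that holds for \emph{either} sign of the MTW curvature (Theorem~\ref{thm: sparse}).
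\item We give a deterministic $O(N^{1+\gamma})$-time algorithm that solves planar OT with duality gap $N^{-A}$ (Theorem~\ref{thm: main}). It applies to every efficiently evaluable smooth non-degenerate cost on a compact domain, to $\|z-z'\|_2^p$ for rational $p>0$, $p\ne1$, and to the TiOT costs.
\item We deduce the same running time for TiOT between scalar series, for every rational $p\ge1$, with arbitrary time stamps and masses. The solution is exact for integer $p$ (Theorem~\ref{thm: TiOT}). We also show that the covering theorem needs both planarity and non-degeneracy (Proposition~\ref{prop: sharp}).
\end{enumerate}

Almost-linear algorithms for minimum-cost flow \cite{Chen,vdB} need quadratic time here, because the graph is complete. For the planar quadratic cost with unit masses, there is an exact $O(N^{3/2+\gamma})$ algorithm on polynomial-size grids \cite{SA}, and a $\tilde O(N^{5/4})$ algorithm for fixed relative error \cite{LR}. Separable costs on full planar grids reduce to networks of size $O(N^{3/2})$ \cite{Auricchio,JP}. The closest work to ours is that of Cabello, Cheng, Cheong and Knauer \cite{CCCK}. They combine flow algorithms with biclique compression \cite{FM} and solve planar Euclidean bottleneck matching in time $O(N^{4/3+\gamma})$. We use their network construction. Our bicliques may overshoot the threshold by a constant factor and exploit dual feasibility, and this is what makes them almost linear in size.

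For bilinear costs our cover is an application of random sampling and shallow cuttings \cite{Clarkson,HW,Matousek}. Related decompositions of nearly maximal inner products are used for softmax attention in \cite{Gupta,HC}. The substance of this paper is the passage from bilinear to curved costs. We know of no published almost-linear bound at inverse-polynomial accuracy for general smooth costs, or for the TiOT cost with general $p$.

\paragraph{Structure of the paper}
Section~\ref{sec: cover} develops the covering theory. Section~\ref{sec: algorithm} turns it into an algorithm. Section~\ref{sec: TiOT} treats TiOT and the limits of the method, and Section~\ref{sec: conclusions} concludes. Four auxiliary proofs are given in the appendices.

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$. The input consists of measures $\alpha=\sum_{i=1}^m a_i\delta_{z_i}$ and $\beta=\sum_{j=1}^n b_j\delta_{z'_j}$ on $\R^2$, with positive masses of total $1$. Their couplings form the set $\Pi(\alpha,\beta)$. For a matrix $S$ we put $\OT(S)=\min_{\pi\in\Pi(\alpha,\beta)}\langle S,\pi\rangle$.

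All masses and coordinates are multiples of $1/U$ for an integer $U\le N^A$. A coupling is \emph{integral} if its entries are multiples of $1/U$. An integral optimal coupling always exists. Couplings are stored by their nonzero entries, and we use a word RAM with $O(\log N)$-bit words. The letter $C$ denotes constants that depend only on the fixed parameters of the statement at hand.

\begin{definition}[admissible costs]\label{def: admissible}
A cost $c$ is \emph{admissible} in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The supports lie in fixed compact sets $K,K'\subset\R^2$. The function $c$ is $C^\infty$ near $K\times K'$, it satisfies $\det D_zD_{z'}c\neq0$ on $K\times K'$, and it can be evaluated to $O(\log N)$ bits in time $N^{o(1)}$.
\item The supports lie in $[0,1]^2$ and $c=\|z-z'\|_2^p$, for a fixed rational $p>0$, $p\ne1$.
\item The supports lie in $[0,1]^2$ and $c((x,t),(y,s))=w|x-y|^p+(1-w)|t-s|^p$, for a fixed rational $p\ge1$. The weight $w\in[0,1]$ is part of the input and is a multiple of $1/U$.
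\end{enumerate}
\end{definition}

\begin{definition}[TiOT \cite{NCT}]
Let $c_w$ be the matrix of cost (c). Then $\mathcal D_p(\alpha,\beta)^p=\max_{w\in[0,1]}\OT(c_w)$.
\end{definition}

\section{Covering the nearly tight pairs}
\label{sec: cover}
Potentials $u,v$ are \emph{feasible} if the slack $S_{ij}=c(z_i,z_j')-u_i-v_j$ is nonnegative. This section studies the small entries of such matrices. Rows and columns may be repeated, and $|S|$ denotes the number of rows plus the number of columns.

\begin{definition}[cover]
A \emph{rectangle} is a product $X\times Y$ of a set of rows and a set of columns. Its \emph{size} is $|X|+|Y|$. A \emph{$(\tau,\tau')$-cover} of $S$ is a family of rectangles that contains every pair with $S_{ij}\le\tau$ and only pairs with $S_{ij}\le\tau'$. Its size is the sum of the sizes of its rectangles.
\end{definition}

Covers are stable under perturbation. If $|S-S^0|\le\eta$ entrywise, then $S\le S^0+\eta\le S+2\eta$, and therefore
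\begin{equation}\label{eq: perturb}
\text{every $(\tau+2\eta,\tau')$-cover of $S^0+\eta$ is a $(\tau,\tau')$-cover of $S$.}
\end{equation}

\subsection{Bilinear slacks}
The first lemma is the usual barycentric spanner construction \cite{AK}.

\begin{lemma}[rounding]\label{lem: round}
Let $S$ have rank at most $r$ and entries in $[0,1]$, and let $0<\eta\le1$. The rows and the columns can each be partitioned into $O_r(\eta^{-r})$ classes so that $S$ varies by at most $\eta$ on each product of classes. Given a rank-$r$ factorization, this takes $O_{r,\eta}(|S|)$ arithmetic operations.
\end{lemma}
\begin{proof}
Write $S_{ij}=\langle P_i,Q_j\rangle$. Choose $i_1,i_2,\dots$ greedily, each time taking the vector $P_i$ farthest from the span of those already chosen. Every $P_i$ has coefficients in $[-1,1]$ in the resulting unnormalized Gram--Schmidt basis. Back substitution gives $S_{ij}=\sum_l\lambda_l(i)S_{i_lj}$ with $|\lambda_l(i)|\le2^r$. Classify the vectors $(\lambda_l(i))_l$ and $(S_{i_lj})_l$ by a grid of mesh $\eta/(r2^{r+1})$.
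\end{proof}

\begin{lemma}[bilinear cover]\label{lem: bilinear}
Let $S_{ij}=\langle z_i,z_j'\rangle+u_i+v_j\in[0,1]$, with arbitrary $z_i,z_j'\in\R^2$. For $\gamma>0$ and $0<\tau\le1$, there is a $(\tau,13\tau)$-cover of size at most $C_\gamma\tau^{-\gamma}|S|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appen: bilinear}.
\end{proof}

\subsection{Curved slacks}
At small scales a smooth cost need not look bilinear. The two point sets may follow two curves along which the bilinear term vanishes. We will see that the following model captures everything that can happen.

\begin{definition}[model matrix]
A \emph{model matrix of degree $k$} has the form
\begin{equation}\label{eq: model}
S_{ij}=\phi(\xi_i,\zeta_j)+g_i\zeta_j+\xi_ih_j+u_i+v_j .
\end{equation}
Here $\phi$ is a polynomial of degree at most $k$ in each variable, and $\xi_i,g_i,u_i,\zeta_j,h_j,v_j$ are arbitrary reals. Its \emph{curvature} is $\kappa=\frac14\partial_\xi^2\partial_\zeta^2\phi$.
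\end{definition}

The form \eqref{eq: model} is preserved by affine changes of $\xi$ and of $\zeta$. It is bilinear in the sense of Lemma~\ref{lem: bilinear} when $\phi=0$. Up to a negative factor, $\kappa$ is the MTW curvature of the model, so $\kappa>0$ is the case in which the MTW condition fails.

For $d>0$, call $\scl(d)=\lfloor\log_{1.01}d\rfloor$ the \emph{scale} of $d$. Given a large integer $L$, put $\ell=\lceil\log_2L\rceil+1$. A set is $1/L$-\emph{separated} if its points are at mutual distance at least $1/L$.

\begin{lemma}[most points see many scales]\label{lem: scales}
Let $T\subset[0,1]$ be $1/L$-separated. At most $\sum_{i\le3r}\binom\ell i$ points $x\in T$ satisfy $\#\{\scl(y-x):y\in T,\ y>x\}\le r$.
\end{lemma}
\begin{proof}
Bisect $[0,2)$ repeatedly into half-open cells. Cells of level $\ell$ contain at most one point of $T$. Call $l\in[\ell]$ a \emph{fork} of $x$ if the level-$l$ cell of $x$ is a left child whose sibling meets $T$. Descending the tree shows that $x$ is determined by its set of forks.

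Let $l_1<l_2<\cdots$ be the forks of $x$. Let $y_h\in T$ lie in the sibling at level $l_h$, and let $d_h$ be the length of that sibling. The sibling at level $l_{h+1}$ lies between $x$ and $y_h$, so
\[
y_h-x>d_{h+1}\ge4d_{h+3}>2(y_{h+3}-x).
\]
Thus $y_1,y_4,y_7,\dots$ give distinct scales. A point that sees at most $r$ scales therefore has at most $3r$ forks.
\end{proof}

\begin{theorem}[sparsity]\label{thm: sparse}
For every $\gamma>0$, the following holds for all large $L$. Let $S\ge0$ be a model matrix with $\xi_i,\zeta_j\in[0,1]$. Assume that $\kappa([0,1]^2)$ is contained in $[1,2]$ or in $[-2,-1]$. Let $E$ be a set of pairs with $S_{ij}\le L^{-5}$. Assume that two pairs of $E$ in the same row have $\zeta$-values at least $1/L$ apart, and that two pairs in the same column have $\xi$-values at least $1/L$ apart. Then $|E|\le L^\gamma|S|$.
\end{theorem}

\begin{proof}
We first derive local inequalities. We then show that they forbid a configuration of five pairs, and finally that a large set $E$ must contain this configuration.

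\textbf{Step 1: local inequalities.} For $\xi_i\ne\xi_{i'}$ and $\zeta_j\ne\zeta_{j'}$, put
\[
D(i,i';j,j')=\frac{S_{ij}-S_{ij'}-S_{i'j}+S_{i'j'}}{(\xi_{i'}-\xi_i)(\zeta_{j'}-\zeta_j)} .
\]
This is symmetric in $i,i'$ and in $j,j'$. Fix a base pair $(i,j)$, further rows $i_a$, and further columns $j_b$. Write
\[
\sigma_a=\xi_{i_a}-\xi_i,\qquad \nu_b=\zeta_{j_b}-\zeta_j,\qquad D_{ab}=D(i,i_a;j,j_b).
\]
Then
\begin{equation}\label{eq: divided}
D_{11}-D_{12}-D_{21}+D_{22}=\kappa^*(\sigma_1-\sigma_2)(\nu_1-\nu_2)
\end{equation}
for some value $\kappa^*$ of $\kappa$. Indeed, the last four terms of \eqref{eq: model} cancel on the left. The term $\phi$ contributes $(\sigma_1-\sigma_2)(\nu_1-\nu_2)$ times its second divided difference in each variable. By the Hermite--Genocchi formula, that divided difference is an average of $\kappa$.

Put $\omega=2L^{-3}$. If $(i_a,j)$ and $(i,j_b)$ belong to $E$, the numerator of $D_{ab}$ is at least $-2L^{-5}$. Hence
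\begin{equation}\label{eq: sign}
\operatorname{sign}(\sigma_a\nu_b)\,D_{ab}\ge-\omega .
\end{equation}

Call a pair of $E$ \emph{interior} if $E$ has pairs on both sides of it in its row (ordered by $\zeta$) and in its column (ordered by $\xi$). At most $2|S|$ pairs are not interior. Take an interior base pair and any four such neighbors, with $\sigma_1>0>\sigma_2$ and $\nu_1>0>\nu_2$. By \eqref{eq: sign}, each of the four signed terms on the left of \eqref{eq: divided} is at least $-\omega$.

If $\kappa<0$, the right side is at most $-4L^{-2}<-4\omega$. So there are no interior pairs, and the theorem follows. From now on $1\le\kappa\le2$. The same argument then gives
\begin{equation}\label{eq: cross}
|D_{ab}|\le3(|\sigma_1|+|\sigma_2|)(|\nu_1|+|\nu_2|)\qquad(a,b\in\{1,2\}).
\end{equation}

The \emph{column gap} of an interior pair is the larger of the distances to its two nearest neighbors in its column. Its \emph{row gap} is defined in the same way. By pigeonholing, there are powers of two $G,H\ge1/L$ and a set $F$ of interior pairs with
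\[
|F|\ge(|E|-2|S|)/\ell^2,
\]
whose column gaps lie in $(G/2,G]$ and whose row gaps lie in $(H/2,H]$.

\textbf{Step 2: a forbidden configuration.} We claim that there are no pairs
\[
e=(i,j),\quad e_1=(i,j_1),\quad e_2=(i_1,j)\ \text{ in }F,\qquad (i_2,j_1),\ (i_1,j_2)\ \text{ in }E
\]
such that, with base $e$, the displacements $\sigma_1,\sigma_2,\nu_1,\nu_2$ are positive and
\begin{equation}\label{eq: config}
\scl(\sigma_1)=\scl(\sigma_2),\qquad\scl(\nu_1)=\scl(\nu_2),\qquad\sigma_1\ge10G,\qquad\nu_1\ge10H .
\end{equation}
Suppose otherwise, and put $P=\sigma_1\nu_1$. Then $2\omega\le0.02P$.

Let $(i_0,j)$ and $(i,j_0)$ be the nearest neighbors of $e$ on the positive side. Applying \eqref{eq: cross} to the four nearest neighbors of $e$ gives $|D_{00}|\le12GH\le0.12P$. By \eqref{eq: divided} and \eqref{eq: sign},
\[
D_{11}\ge D_{10}+D_{01}-D_{00}+(\sigma_1-\sigma_0)(\nu_1-\nu_0)\ge(-0.02-0.12+0.81)P\ge0.6P .
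\]
Next apply \eqref{eq: cross} with base $e_1$. Use its neighbors $(i_2,j_1)$ and $e$, together with its nearest neighbors on the opposite sides. This gives $|D_{21}|\le3(\sigma_2+G)(\nu_1+H)\le4P$. With base $e_2$ we obtain $|D_{12}|\le4P$ in the same way.

The definitions of $D_{21}$, $D_{12}$ and $D_{22}$ yield
\begin{gather*}
S_{i_2j}\le2L^{-5}-\sigma_2\nu_1D_{21},\qquad S_{ij_2}\le2L^{-5}-\sigma_1\nu_2D_{12},\\
S_{i_2j_2}\le S_{i_2j}+S_{ij_2}+\sigma_2\nu_2D_{22}.
\end{gather*}
Eliminating $D_{22}$ by \eqref{eq: divided}, we get
\begin{align*}
\frac{S_{i_2j_2}}{\sigma_2\nu_2}
&\le2\omega-D_{11}+\Big(1-\frac{\nu_1}{\nu_2}\Big)D_{21}+\Big(1-\frac{\sigma_1}{\sigma_2}\Big)D_{12}+2|\sigma_1-\sigma_2||\nu_1-\nu_2|\\
&\le(0.02-0.6+0.04+0.04+0.001)P<0 .
\end{align*}
This contradicts $S\ge0$ and proves the claim.

\textbf{Step 3: finding the configuration.} Let $Z$ be the set of scales of numbers in $[1/L,1]$, so that $|Z|\le72\ell$. For $e\in F$, let $\Sigma(e)\subset Z$ be the set of scales of the positive displacements from $e$ to pairs of $E$ in its column. Let $\Sigma'(e)$ be the corresponding set for its row.

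Choose $\eta=\eta(\gamma)>0$ so that $\sum_{i\le3\eta\ell}\binom\ell i\le L^{\gamma/2}$ for large $L$. Then choose an integer $q$ with $(1-\eta/144)^q\le1/4$. Let $I$ and $I'$ be independent random subsets of $Z$, each formed by $q$ independent uniform draws.

Call $e\in F$ \emph{row-good} if its row contains some $e_1\in F$ such that
\begin{enumerate}[label={-}]
\item the displacement from $e$ to $e_1$ is at least $10H$ and has its scale in $I'$;
\item $\Sigma(e_1)\cap I=\Sigma(e)\cap I$.
\end{enumerate}
Define \emph{column-good} symmetrically. It requires some $e_2\in F$ in the column of $e$, at a displacement at least $10G$ with scale in $I$, such that $\Sigma'(e_2)\cap I'=\Sigma'(e)\cap I'$.

No pair is good in both senses. If $e$ were, then $\scl(\sigma_1)\in\Sigma(e)\cap I\subset\Sigma(e_1)$ would supply the row $i_2$ in \eqref{eq: config}. Likewise $\scl(\nu_1)\in\Sigma'(e_2)$ would supply the column $j_2$.

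Now condition on $I$, and split the part of $F$ in each row into at most $2^q$ classes according to $\Sigma(e)\cap I$. By Lemma~\ref{lem: scales}, all but $2^qL^{\gamma/2}|S|$ pairs see more than $\eta\ell$ scales within their own class. Three consecutive members of $F$ in a row span more than $H/2$. Hence at most $40$ of these scales come from displacements below $10H$. For large $L$, at least $\eta\ell/2$ scales remain, and $I'$ misses all of them with probability at most $1/4$.

The expected number of pairs of $F$ that are not row-good is thus at most $|F|/4+2^qL^{\gamma/2}|S|$. The same bound holds for columns. Every pair fails in at least one sense, so $|F|\le2^{q+2}L^{\gamma/2}|S|$. Therefore
\[
|E|\le(2+2^{q+2}\ell^2L^{\gamma/2})|S|\le L^\gamma|S|. \qedhere
\]
\end{proof}

\begin{lemma}[splitting]\label{lem: split}
Let $S$ and $L$ be as in Theorem~\ref{thm: sparse}. The pairs with $S_{ij}\le L^{-5}$ are contained in rectangles of total size at most $9L^\gamma|S|$, in each of which either all $\xi_i$ or all $\zeta_j$ lie in an interval of length $1/L$.
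\end{lemma}
\begin{proof}
Partition $[0,1]$ into $L$ equal intervals. Take a maximal set $E$ of pairs with $S_{ij}\le L^{-5}$, subject to two rules: no two pairs in a row have their $\zeta$ in the same interval, and no two pairs in a column have their $\xi$ in the same interval. Splitting $E$ by the parities of the two intervals and applying Theorem~\ref{thm: sparse} gives $|E|\le4L^\gamma|S|$.

For each interval $J$, form a rectangle from the columns with $\zeta_j\in J$ and the rows that meet these columns in $E$. Form the symmetric rectangles as well. By maximality they contain every pair with $S_{ij}\le L^{-5}$. Their total size is at most $2|E|+|S|$.
\end{proof}

Iterating Lemma~\ref{lem: split} shrinks the rectangles until their curvature is negligible. Lemma~\ref{lem: bilinear} then applies. The zeros of $\kappa$ require a preliminary subdivision.

\begin{proposition}[model cover]\label{prop: model}
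For all $k\ge1$ and $\gamma>0$ there is $C$ with the following property. For $0<\tau\le1$, every model matrix of degree $k$ with entries in $[0,1]$ has a $(\tau,C\tau)$-cover of size at most $C\tau^{-\gamma}|S|$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appen: model}.
\end{proof}

\begin{remark}\label{rem: laguerre}
Positive curvature does destroy the linear complexity of Laguerre diagrams. Take $\phi=\xi^2\zeta^2$, and partition the $(\zeta,h)$-plane according to which row minimizes $\xi^2\zeta^2+g\zeta+\xi h+u$. For $l\in[q]$ and tiny $\eta>0$, use the rows
\[
(\xi,g,u)=(\pm1,-2l,l^2)\qquad\text{and}\qquad(\xi,g,u)=(l\eta,0,\tfrac18+l^2\eta^2).
\]
Each row of the second kind wins somewhere on each line $\zeta=\frac32,\dots,q-\frac12$, and nowhere on the lines $\zeta=1,\dots,q$. So $3q$ rows give at least $q(q-1)$ connected pieces.
\end{remark}

\subsection{General smooth costs}
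\begin{definition}[local matrices]
A \emph{regular family} is a set of functions on $[-1,1]^2\times[-1,1]^2$ of one of the following two types.
\begin{enumerate}[label=(\Roman*),leftmargin=2.4em]
\item Functions $\lambda c$ with $\lambda\in[0,1]$. The derivatives of $c$ of each order are uniformly bounded, and $|\det D_zD_{z'}c|$ is uniformly bounded below.
\item Functions $\lambda_1f_1(z_1,z_1')+\lambda_2f_2(z_2,z_2')$ of the two coordinates separately, with $\lambda_l\in[0,1]$. The derivatives of $f_l$ of each order are uniformly bounded, and $|\partial_{z_l}\partial_{z'_l}f_l|$ is uniformly bounded below.
\end{enumerate}
A matrix $S$ is \emph{$(\rho,\tau)$-local} if $0\le S\le\tau$ and $|S_{ij}-c(z_i,z_j')-u_i-v_j|\le\rho\tau$. Here $c$ is some member of the family, the points $z_i,z_j'$ lie in $[-\rho,\rho]^2$, and $u_i,v_j$ are arbitrary reals.
\end{definition}

\begin{lemma}[normal form]\label{lem: normal}
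Fix a regular family and $k\ge1$. If $\rho$ is small enough and $\tau\ge\rho^k$, every $(\rho,\tau)$-local matrix is entrywise within $C\sqrt\rho\,\tau$ of a model matrix of degree $k+1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appen: normal}.
\end{proof}

\begin{proposition}[one scale]\label{prop: step}
Fix a regular family, $k\ge1$ and $\gamma>0$. There are a power of two $R\ge2$ and a number $\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $\tau\ge\rho^k$, every $(\rho,\tau)$-local matrix $S$ has a $(2\tau/R^2,\tau/(2R))$-cover of size at most $R^\gamma|S|$.
\end{proposition}
\begin{proof}
Let $C$ be the constant of Proposition~\ref{prop: model} for degree $k+1$ and exponent $\gamma/4$. Choose $R\ge12C$ with $CR^{\gamma/2}\le R^\gamma$. For small $\rho$, Lemma~\ref{lem: normal} places $S/\tau$ within $R^{-2}$ of a model matrix $S^0$. Apply Proposition~\ref{prop: model} to $(S^0+R^{-2})/3$ with threshold $2R^{-2}$. By \eqref{eq: perturb}, the result is a $(2R^{-2},6CR^{-2})$-cover of $S/\tau$, and its size is at most $CR^{\gamma/2}|S|$.
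\end{proof}

\section{An almost-linear algorithm for planar transport}
\label{sec: algorithm}
Proposition~\ref{prop: step} only asserts that a cover exists. This is enough, because $R$ is a constant: after rounding, the best cover can be found by exhaustive search.

Fix an admissible cost, $A\ge1$ and $\gamma\in(0,1)$. Let $\rho\in(N^{-\gamma}/2,N^{-\gamma}]$ be a power of two. Put $k=\lceil(A+1)/\gamma\rceil$, so that $\rho^k\le N^{-A-1}$. We assume that $N$ is large, since inputs of bounded size can be solved directly.

\begin{lemma}[blocks]\label{lem: blocks}
There is a regular family for which the following can be computed in time $N^{1+2\gamma+o(1)}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A partition of $[m]\times[n]$ into rectangles, called blocks, of total size $O(N\rho^{-2}\log^2N)$.
\item A matrix $\tilde c$ with $|\tilde c_{ij}-c(z_i,z'_j)|\le\rho^{k+1}$, given on each block by a rational factorization of bounded rank with $O(\log N)$-bit entries.
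\end{enumerate}
On each block, up to row and column terms, $\tilde c$ is within $\rho^{k+1}$ of a member of the family evaluated at points of $[-\rho,\rho]^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appen: blocks}.
\end{proof}

Let $R$ be given by Proposition~\ref{prop: step} for this family, this $k$, and the exponent $\gamma'=\gamma/(2A+2)$. Choose powers of $R$
\[
\tau_0\in[N^{A+1},RN^{A+1}),\qquad\tau_*\in[N^{-A-1},RN^{-A-1}).
\]
Put $\tau_l=\tau_0R^{-l}$, and define $l_*$ by $\tau_{l_*}=\tau_*$.

\begin{proposition}[covers at all scales]\label{prop: hierarchy}
Let $S_{ij}=\tilde c_{ij}-u_i-v_j\in[0,\tau_0]$, where $u,v$ have $O(\log N)$-bit entries. In time $N^{1+3\gamma+o(1)}$ one can compute $(\tau_{l+1},\tau_l)$-covers $\mathcal R_l$ of $S$, for $0\le l\le l_*$, of total size $N^{1+3\gamma+o(1)}$.
\end{proposition}
\begin{proof}
Let $\mathcal R_0$ consist of the blocks. Given $\mathcal R_l$ with $l<l_*$, let $S'$ be the restriction of $S$ to one of its rectangles. This matrix has bounded rank, and it is $(\rho,\tau_l)$-local because $\rho^{k+1}\le\rho\tau_l$. We construct a $(\tau_{l+2},\tau_{l+1})$-cover of $S'$ of size at most $R^{\gamma'}|S'|$, using $O(|S'|)$ operations.

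By Lemma~\ref{lem: round}, the rows and columns fall into a bounded number of classes such that $S'$ varies by at most $\tau_l/R^2$ on each product of classes. Choose one representative of each class and give it the size of the class as its weight.

The matrix of representatives has a $(2\tau_l/R^2,\tau_l/(2R))$-cover of weighted size at most $R^{\gamma'}|S'|$. To see this, repeat each representative according to its weight. The resulting matrix is still local, so Proposition~\ref{prop: step} applies to it. In the cover it provides, keep only the copy of each representative that lies in the fewest rectangles.

There are boundedly many families of rectangles on the representatives. We can therefore find such a cover of minimum weighted size with a bounded number of operations. Replacing representatives by their classes gives the required cover of $S'$.

Let $\mathcal R_{l+1}$ be the union of these covers. It is a $(\tau_{l+2},\tau_{l+1})$-cover of $S$. Over all levels, the size grows by a factor of at most $(\tau_0/\tau_*)^{\gamma'}=O(N^\gamma)$.
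\end{proof}

Define $\hat S_{ij}$ as the least $\tau_l$ such that $(i,j)$ lies in a rectangle of $\mathcal R_l$. If this value is $\tau_l$ with $l<l_*$, then the pair is missed by $\mathcal R_{l+1}$, and so $S_{ij}>\tau_{l+2}$. Hence
\begin{equation}\label{eq: sandwich}
S\le\hat S\le R^2S+\tau_* .
\end{equation}

We use the following result \cite[Theorem~1.1]{vdB}. On a graph with $M$ arcs and polynomially bounded integral demands, capacities and costs, a minimum-cost flow can be computed deterministically in time $M^{1+o(1)}$. An optimal flow can be made integral in nearly linear time \cite{KP}.

\begin{lemma}[the compressed problem]\label{lem: flow}
In time $N^{1+3\gamma+o(1)}$ one can compute an integral optimal coupling for $\hat S$, together with optimal potentials $u',v'$ whose entries are polynomially bounded multiples of $\tau_*$.
\end{lemma}
\begin{proof}
As in \cite{CCCK}, introduce one hub for each rectangle. For a rectangle of $\mathcal R_l$, join its rows to the hub by arcs of cost $\tau_l/\tau_*$, and join the hub to its columns by arcs of cost zero. Use supplies $Ua_i$, demands $Ub_j$ and capacities $U+1$. The cheapest route from $i$ to $j$ costs $\hat S_{ij}/\tau_*$. Pairing incoming and outgoing flow at each hub therefore turns an optimal integral flow into an optimal sparse coupling.

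The residual graph has no negative cycle. Add a source joined to every node by an arc of cost zero, make all capacities larger than the number of nodes, and send one unit to every node at minimum cost. This second flow uses only shortest paths and reaches every node. A graph search in its support thus gives the distances $d$ from the source.

No arc of the first network is saturated. Hence $u_i'=-\tau_*d_i$ and $v_j'=\tau_*d_j$ satisfy $u_i'+v_j'\le\hat S_{ij}$, with equality on the support of the coupling.
\end{proof}

The outer loop is a multiplicative form of cost scaling \cite{GT}. Let $M_0\ge1$ be an integer constant with $|\tilde c|\le M_0$.

\begin{algorithm}[h]
\caption{Planar transport by repeated compression of the slack.}\label{alg: main}
\begin{algorithmic}[1]
\State Compute the blocks and $\tilde c$ (Lemma~\ref{lem: blocks}). Set $u\gets-M_0$, $v\gets0$.
\For{$r=0,1,\dots,r_*:=\lceil R^2\ln(2M_0/\tau_*)\rceil$}
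\State Compute the covers of $S=(\tilde c_{ij}-u_i-v_j)$ (Proposition~\ref{prop: hierarchy}).
\State Solve the problem with cost $\hat S$, obtaining $\pi,u',v'$ (Lemma~\ref{lem: flow}).
\If{$r<r_*$}
\State $u\gets u+(u'-\tau_*)/R^2$, \quad $v\gets v+v'/R^2$
\EndIf
\EndFor
\State \Return $\pi$ and $(u-\rho^{k+1},v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[planar transport]\label{thm: main}
Fix an admissible cost and constants $A\ge1$, $\gamma>0$. Given planar measures whose data are multiples of $1/U$ with $U\le N^A$, a deterministic algorithm computes in time $O(N^{1+\gamma})$ an integral coupling $\pi$ and feasible potentials $u,v$ such that
\[
\sum_{i,j}c(z_i,z_j')\pi_{ij}-\langle a,u\rangle-\langle b,v\rangle\le N^{-A}.
\]
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg: main}. We show by induction that $S\ge0$ and $\Delta:=\OT(S)\le2M_0$ in every round. Both hold initially.

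These two properties imply $S\le\tau_0$, as Proposition~\ref{prop: hierarchy} requires. Indeed, an integral optimal coupling shows that every row $i$ has an entry $S_{ij'}\le2M_0U$, and that every column $j$ has an entry $S_{i'j}\le2M_0U$. Consequently
\[
S_{ij}\le S_{ij}+S_{i'j'}\le S_{ij'}+S_{i'j}+4M_0\le8M_0U\le\tau_0 .
\]

Let $V=\OT(\hat S)=\langle a,u'\rangle+\langle b,v'\rangle$. By \eqref{eq: sandwich},
\[
\Delta\le V\le R^2\Delta+\tau_*\qquad\text{and}\qquad(u_i'+v_j'-\tau_*)/R^2\le S_{ij}.
\]
So the update keeps the slack nonnegative. The new optimal value $\Delta^+=\Delta-(V-\tau_*)/R^2$ satisfies
\[
\Delta^+-\tau_*\le(1-R^{-2})(\Delta-\tau_*).
\]
This completes the induction and shows that $\Delta\le2\tau_*$ in the last round. In that round, $\langle S,\pi\rangle\le V\le3R^2\tau_*$.

The returned potentials are feasible for $c$. Their duality gap is at most $3R^2\tau_*+2\rho^{k+1}$, which is at most $N^{-A}$ for large $N$.

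There are $O(\log N)$ rounds. Throughout them, $u$ and $v$ are polynomially bounded multiples of $\tau_*/R^2$, so all numbers have $O(\log N)$ bits. The total time is $N^{1+3\gamma+o(1)}$. Replacing $\gamma$ by $\gamma/4$ finishes the proof.
\end{proof}

\section{Time-integrated Optimal Transport and the limits of the method}
\label{sec: TiOT}
\subsection{Solving TiOT}
\begin{theorem}[TiOT for scalar series]\label{thm: TiOT}
Fix a rational $p\ge1$ and constants $A\ge1$, $\gamma>0$. Consider two scalar series whose values, time stamps and masses lie in $[0,1]$ and are multiples of $1/U$, with $U\le N^A$. The following can be computed deterministically in time $O(N^{1+\gamma})$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The distance $\mathcal D_p(\alpha,\beta)$ to additive error $N^{-A}$, together with a weight $\hat w$ and a coupling $\hat\pi$ such that
\[
\max_{w\in[0,1]}\langle c_w,\hat\pi\rangle-\OT(c_{\hat w})\le N^{-A}.
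\]
\item If $p$ is an integer, the exact rational number $\mathcal D_p(\alpha,\beta)^p$ and an exact saddle point $(w^*,\pi^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each coupling defines an affine function $\ell_\pi(w)=\langle c_w,\pi\rangle$ with slope in $[-1,1]$. Put $f=\min_\pi\ell_\pi$. We call Theorem~\ref{thm: main} with a larger constant in place of $A$, so that it accepts dyadic weights of $O(\log N)$ bits and gives the accuracies needed below.

(i) Let $\delta=N^{-pA-1}$. Whenever $|x_i-y_j|^p$ or $|t_i-s_j|^p$ is needed, round it to within $\delta$ by a fixed dyadic rule. For now, let $\ell_\pi$ and $f$ refer to the rounded costs. For a given $w$, Theorem~\ref{thm: main} provides $\pi_w$ with $\ell_{\pi_w}(w)\le f(w)+3\delta$.

If $\ell_{\pi_0}$ has nonpositive slope, return $(0,\pi_0)$. If $\ell_{\pi_1}$ has nonnegative slope, return $(1,\pi_1)$. Otherwise bisect, maintaining weights $w^-<w^+$ whose couplings $\pi^-$ and $\pi^+$ have positive and nonpositive slope, respectively. Stop when $w^+-w^-\le\delta$.

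Let $\hat\pi$ be the convex combination of $\pi^-$ and $\pi^+$ that has slope zero, and let $\hat w=w^-$. Since $f$ and all $\ell_\pi$ are $1$-Lipschitz, the constant function $\ell_{\hat\pi}$ is at most $f(\hat w)+5\delta$. For the true costs the gap is therefore at most $7\delta$. This determines $\mathcal D_p^p$ to within $O(\delta)$, and $\mathcal D_p$ to within $O(\delta^{1/p})$.

(ii) Now no rounding is needed. Put $Q=U^{p+1}$. For integral $\pi$, the coefficients of $\ell_\pi$ are multiples of $1/Q$. If $w$ is a multiple of $2^{-l}$, an integral coupling with error below $2^{-l}/Q$ is exactly optimal. So each $\pi_w$ can be taken to be optimal, and the two endpoint cases give exact saddle points.

Two distinct lines $\ell_\pi$ with integral $\pi$ can cross only at a rational with denominator at most $2Q$. Bisect until $w^+-w^-<1/(4Q^2)$. Then $[w^-,w^+]$ contains at most one crossing point. The lines of $\pi^-$ and $\pi^+$ cross at some $w^*$ in this interval. No lines cross in $[w^-,w^*)$, so $\pi^-$ remains optimal up to $w^*$. Hence both couplings are optimal at $w^*$. Their convex combination $\pi^*$ of slope zero forms a saddle point with $w^*$.

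In both parts we solve $O(\log N)$ transport problems, and this factor is absorbed by decreasing $\gamma$.
\end{proof}

\subsection{The hypotheses of the covering theorem}
Proposition~\ref{prop: hierarchy} and \eqref{eq: perturb} show that every bounded nonnegative slack matrix of an admissible cost has a $(\tau,C\tau)$-cover of size $O(N^{1+\gamma})$, whenever $N^{-A}\le\tau\le1$. The standard point--line grid \cite{Elekes} shows that neither hypothesis can be dropped.

\begin{proposition}\label{prop: sharp}
Consider either of the following costs:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\langle z,z'\rangle+z_1^2z_2'^2$ on $\R^3\times\R^3$, whose mixed Hessian has determinant $1$;
\item the degenerate cost $(z_1z_1'+z_2-z_2')^2$ on $\R^2\times\R^2$.
\end{enumerate}
For infinitely many $N$, there are bounded point sets and feasible potentials for which every $(0,\tau')$-cover with $\tau'<(N/3)^{-4/3}$ has size at least $(N/3)^{4/3}$.
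\end{proposition}
\begin{proof}
Index the rows by $(\mu,\nu)\in q^{-1}[q]\times q^{-2}[q^2]$ and the columns by $(\xi,\zeta)\in q^{-1}[q]\times q^{-2}[2q^2]$. Then $N=3q^3$. The matrix $S=(\mu\xi+\nu-\zeta)^2$ is a slack matrix of cost (ii). It is also a slack matrix of cost (i), with
\[
z=(\mu,2\mu\nu,\nu),\qquad z'=(-2\xi\zeta,\xi,-2\zeta),\qquad u=-\nu^2,\qquad v=-\zeta^2 .
\]
It has $q^4$ zeros, and its other entries are at least $q^{-4}$. Two distinct lines meet at most once, so every rectangle of zeros has a single row or a single column. The size of such a rectangle exceeds its number of entries.
\end{proof}

\section{Conclusions}
\label{sec: conclusions}
For scalar series with $O(\log N)$-bit data, TiOT can be solved without regularization, to any inverse-polynomial accuracy, in time $O(N^{1+\gamma})$. The same holds for planar transport with any efficiently evaluable smooth non-degenerate cost. The MTW condition is decisive for the regularity of optimal maps, but in the plane it does not change the exponent of the running time.

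The result is asymptotic. The exhaustive search and the flow solver have very large constants, and we make no claim about practical speed. We do not treat multivariate series, the entropic problem, the unsquared Euclidean distance, or inputs of superpolynomial precision. Proposition~\ref{prop: sharp} is a lower bound for covers and not for all algorithms.

\appendix

\section{Proof of Lemma~\ref{lem: bilinear}}\label{appen: bilinear}
The rank of $S$ is at most $4$. Apply Lemma~\ref{lem: round} with $\eta=\tau$, and keep one representative of each class, weighted by the size of the class. There are $O(\tau^{-4})$ representative columns. It suffices to find a $(2\tau,12\tau)$-cover of the representatives whose weighted size is $O(\tau^{-\gamma}|S|)$.

Put $f_j(z)=\langle z,z_j'\rangle+v_j$, so that $S_{ij}=f_j(z_i)+u_i$. Fix a large constant $q$. We treat a rectangle $X\times Y$ with $Y\neq\emptyset$ recursively. Let $\mu$ be the average of the normalized counting measure and the normalized weight on $Y$.

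The sets $\{j:f_j(z)<h\}$ are halfspace ranges in $\R^3$. By the $\varepsilon$-net theorem \cite{HW}, there is a nonempty set $\mathcal N\subset Y$ of size $O(q\log q)$ that meets every such set of $\mu$-measure greater than $1/(6q)$. Put $f=\min_{j\in\mathcal N}f_j$.

The regions on which $f$ is affine form a convex planar subdivision. Hence a large triangle containing all $z_i$ can be cut into $O(q\log q)$ triangles on each of which $f$ is affine. Assign each row to one triangle that contains $z_i$. For a triangle $T$ with vertices $o_1,o_2,o_3$, let $X_T$ be its set of rows, and put
\[
Y_T=\{j\in Y:\ f_j(o_l)<f(o_l)\text{ for some }l\}.
\]
This is a union of three ranges that miss $\mathcal N$. So $\mu(Y_T)\le1/(2q)$, and $Y_T$ has at most a $1/q$ fraction of both the cardinality and the weight of $Y$. We recurse on $X_T\times Y_T$.

On $X_T\times(Y\setminus Y_T)$, the barycentric coordinates $\lambda_l(i)$ of $z_i$ give
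\[
S_{ij}=\big(f(z_i)+u_i\big)+\sum_{l=1}^3\lambda_l(i)\big(f_j(o_l)-f(o_l)\big)=\sum_{l=0}^3P_l(i)Q_l(j).
\]
All factors are nonnegative. For the first term this holds because $f(z_i)+u_i=\min_{j\in\mathcal N}S_{ij}$. Discard terms that vanish identically, and rescale the others so that $\max_iP_l(i)=1$. Then $Q_l\le1$, because $S\le1$.

Group the rows by the numbers $\lfloor\log_2\max(P_l(i),\tau)\rfloor$. There are $O(\log^4(2/\tau))$ groups. For $i,i'$ in one group we have $S_{i'j}\le2S_{ij}+8\tau$. For each group, output its product with those columns of $Y\setminus Y_T$ that have an entry at most $2\tau$ in the group. All entries of this rectangle are at most $12\tau$.

At each node of the recursion, the output has weighted size $O_q(\log^4(2/\tau))$ times the weight of the node. From one depth to the next, the total row weight does not increase. The total column weight grows by a factor of at most $C_1\log q$, where $C_1$ is an absolute constant. The depth is at most $4\log_q(1/\tau)+O(1)$. The total is therefore
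\[
O_q\Big(\log^5(2/\tau)\;\tau^{-4\log(C_1\log q)/\log q}\;|S|\Big),
\]
which is $O(\tau^{-\gamma}|S|)$ for large $q$. \qed

\section{Proof of Proposition~\ref{prop: model}}\label{appen: model}
A \emph{box} is a rectangle together with intervals $I$ and $J$ that contain its values $\xi_i$ and $\zeta_j$. Call it \emph{flat} if $|I|^2|J|^2\sup_{I\times J}|\kappa|\le C_0\tau$. The constant $C_0$ depends only on $k$ and $\gamma$, and is large enough for the uses below.

On a flat box, subtract from $\phi$ its linear interpolant in $\xi$ at the endpoints of $I$. Then do the same in $\zeta$. The remainder is at most $C_0\tau$ in absolute value, and the subtracted terms have the form of the last four terms of \eqref{eq: model}. So $S$ is within $C_0\tau$ of a bilinear matrix. By \eqref{eq: perturb} and Lemma~\ref{lem: bilinear}, the box has a $(\tau,C\tau)$-cover whose size is $C\tau^{-\gamma}$ times its own.

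It remains to place all pairs with $S_{ij}\le\tau$ in flat boxes of total size $C\tau^{-\gamma}\log^2(2/\tau)|S|$. Decreasing $\gamma$ then gives the statement.

\textbf{Step 1: bounding the curvature.} If there are at most $k$ distinct values $\xi_i$, splitting by these values gives flat boxes. The same holds for the $\zeta_j$. Assume that neither case occurs.

Subtract from $S$ its linear interpolant in $\zeta$ between two extreme columns, and then its linear interpolant in $\xi$ between two extreme rows. This removes the last four terms of \eqref{eq: model}. What remains is $\psi(\xi_i,\zeta_j)$, where $\psi$ is a polynomial of degree at most $k$ in each variable, with the same curvature as $\phi$. Moreover $|\psi(\xi_i,\zeta_j)|\le4$ for all $i,j$.

Among the $\xi_i$, choose $k+1$ nodes that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are at most $1$ in absolute value at every $\xi_i$. The set on which all of them satisfy this bound is a union of $O_k(1)$ compact intervals. Do the same for the $\zeta_j$.

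On each product of two such intervals, interpolation gives $|\psi|\le4(k+1)^2$. Treat these $O_k(1)$ boxes separately. A box with a degenerate side is flat, and we rescale each of the others to $[0,1]^2$. By equivalence of norms on polynomials, we may thus assume that $\xi_i,\zeta_j\in[0,1]$ and $|\kappa|\le C_k$ on $[0,1]^2$.

\textbf{Step 2: making the curvature nearly constant.} The values of $\kappa$ lie in $O(\log(2/\tau))$ \emph{ranges}, namely $(-\tau,\tau)$ and $\pm[2^l\tau,2^{l+1}\tau)$ for $l\ge0$. For each row $i$, subdivide $[0,1]$ dyadically. Stop at a closed interval $J$ if $|J|\le\tau$, or if $\kappa(\xi_i,\cdot)$ stays in one range on $J$.

An interval is subdivided only if $\kappa(\xi_i,\cdot)$ is nonconstant and takes a value $\pm2^l\tau$ on it. There are $O_k(\log(2/\tau))$ points at which this happens. So each row has $O(\log^2(2/\tau))$ stopping intervals.

If $|J|\le\tau$, the rows that stop at $J$ and the columns with $\zeta_j\in J$ form a flat box. For a longer $J$ and a given range, consider the set of $\xi\in[0,1]$ for which $\kappa(\xi,J)$ is contained in that range. These sets belong to a semialgebraic family that depends only on $k$. Each is therefore a union of $O_k(1)$ intervals \cite{BCR}. For each such interval $I$, form the box whose rows stop at $J$ and have $\xi_i\in I$, and whose columns have $\zeta_j\in J$.

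These boxes contain all pairs. Each row and each column occurs in $O(\log^2(2/\tau))$ of them. Each box is either flat, or satisfies $\kappa\in[\Lambda,2\Lambda]$ or $\kappa\in[-2\Lambda,-\Lambda]$ on the closure of $I\times J$, for some $0<\Lambda\le C_k$.

\textbf{Step 3: splitting.} Fix $L$ so that Lemma~\ref{lem: split} holds and $L^\gamma\ge9$. For a box of the second kind, put $\mathcal K=\Lambda|I|^2|J|^2$. If $\mathcal K\le L^5\tau$, the box is flat.

Otherwise, rescale $I\times J$ to the unit square and divide $S$ by $\mathcal K$. The curvature now lies in $[1,2]$ or $[-2,-1]$, and the threshold $\tau$ becomes $\tau/\mathcal K\le L^{-5}$. Lemma~\ref{lem: split} places the pairs with $S_{ij}\le\tau$ in boxes for which $\mathcal K$ is divided by $L^2$. It multiplies the total size by at most $L^{2\gamma}$.

After at most $\log(1/\tau)/(2\log L)+O(1)$ rounds, all boxes are flat. The total size has then grown by a factor $O(\tau^{-\gamma})$. \qed

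\section{Proof of Lemma~\ref{lem: normal}}\label{appen: normal}
Write
\[
\square c(z,\bar z;z',\bar z')=c(z,z')-c(z,\bar z')-c(\bar z,z')+c(\bar z,\bar z').
\]
Locality gives $|\square c|\le6\tau$ on the data points. Fix one base point on each side. Up to row and column terms, $S$ is within $\rho\tau$ of the double difference taken with these base points. It is therefore enough to approximate that double difference. All implied constants below are uniform over the family.

\textbf{Type (I).} We show that degree $k$ suffices. The case $\lambda=0$ is trivial. Otherwise we divide by $\lambda$, which only increases $\tau$. Let $d,d'\le3\rho$ be the diameters of the two point sets, and put $B=D_zD_{z'}c(0,0)$. Then
\[
\square c=(\bar z-z)^\top B(\bar z'-z')+O(\rho\,dd').
\]
If $dd'\le\tau/\sqrt\rho$, the error is $O(\sqrt\rho\,\tau)$, and we obtain a model matrix with $\phi=0$.

Suppose instead that $\tau<\sqrt\rho\,dd'$. Choose data points $o,\bar o$ at distance $d$, and $o',\bar o'$ at distance $d'$. Define
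\[
g(z)=\square c(o,z;o',\bar o')/d',\qquad h(z')=\square c(o,\bar o;o',z')/d .
\]
Writing these difference quotients as integrals shows that $g$ and $h$ have uniformly bounded derivatives of each order. Furthermore, $\nabla g(o)=B(\bar o'-o')/d'+O(\rho)$ has norm bounded below, and so does $\nabla h(o')$.

Let $\xi$ be the Euclidean coordinate centered at $o$ in the direction orthogonal to $\nabla g(o)$. Define $\zeta$ at $o'$ in the same way. By the inverse function theorem, $(\xi,g)$ and $(\zeta,h)$ are charts of uniform size, whose inverses have uniformly bounded derivatives of each order. The data satisfy
\[
|\xi|\le d,\qquad|\zeta|\le d',\qquad|g|\le6\tau/d'=O(\rho),\qquad|h|\le6\tau/d=O(\rho).
\]

Join the origin of the first chart to $(\xi,g)$ through $(\xi,0)$, and do likewise in the second chart. The double difference is additive along these paths, so it splits into four terms:
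\[
\square c(o,z;o',z')=\phi_0(\xi,\zeta)+g\zeta\,(b_1+O(\rho))+\xi h\,(b_2+O(\rho))+O(|gh|).
\]
Here $\phi_0$ is the double difference along the curves $g=0$ and $h=0$. The numbers $b_1,b_2$ are mixed derivatives of the cost at the origins of the charts.

We have $|g\zeta|\le6\tau$, $|\xi h|\le6\tau$ and $|gh|\le36\tau^2/(dd')\le36\sqrt\rho\,\tau$. Replacing $\phi_0$ by its Taylor polynomial of degree $k$ costs $O(\rho^{k+1})=O(\rho\tau)$. This gives the form \eqref{eq: model}, with error $O(\sqrt\rho\,\tau)$.

\textbf{Type (II).} Let $d_l,d_l'\le2\rho$ be the lengths of the ranges of the $l$-th coordinates of the two point sets. Put $e_l=\lambda_ld_ld_l'$, and assume that $e_1\ge e_2$. Let $c_0$ and $c_1$ be uniform lower and upper bounds for $|\partial_{z_l}\partial_{z'_l}f_l|$. Choosing rows and columns that are extreme in the first coordinate gives $6\tau\ge c_0e_1-c_1e_2$.

If $e_2\le c_0e_1/(2c_1)$, then $e_1=O(\tau)$. The bilinear approximation then has error $O(\rho(e_1+e_2))=O(\rho\tau)$, and we are done.

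Otherwise $e_1$ and $e_2$ are positive and comparable. Take data points $o,o'$ and substitute
\[
z_l=o_l+\frac{d_l}{4\rho}\hat z_l,\qquad z_l'=o_l'+\frac{d_l'}{4\rho}\hat z_l',\qquad\hat c=\frac{16\rho^2}{e_1}\,\square c(o,z;o',z').
\]
Both dilation factors are at most $1/2$, and the data lie in $[-4\rho,4\rho]^2$. The mixed Hessian of $\hat c$ is diagonal, with entries $(e_l/e_1)\,\partial_{z_l}\partial_{z'_l}f_l$. Since $\hat c$ is the sum of the double integrals of these entries from the origin, the functions $\hat c$ form a regular family of type (I).

For this family, $(16\rho^2/e_1)S$ is $(4\rho,\hat\tau)$-local, where $\hat\tau=16\rho^2\tau/e_1$. Because $e_1\le4\rho^2$, we have $\hat\tau\ge\tau\ge(4\rho)^{k+1}$ for small $\rho$. Apply the first case with $k+1$ in place of $k$, and scale back. \qed

\section{Proof of Lemma~\ref{lem: blocks}}\label{appen: blocks}
\emph{Cost (a).} By compactness, there is a rational $r_0>0$ such that the functions
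\[
(\hat z,\hat z')\mapsto c(o+r_0\hat z,o'+r_0\hat z'),\qquad(o,o')\in K\times K',
\]
form a regular family of type (I). Use a grid of mesh $r_0\rho$, and take all products of nonempty cells as blocks. For $o$ and $o'$, take data points of the two cells. Each point lies in $O(\rho^{-2})$ blocks.

\emph{Cost (b).} We use the dyadic well-separated decomposition \cite{CK}. Choose a dyadic $h_0=N^{-O(1)}$ with $(3h_0)^p\le\rho^{k+1}/2$. Partition $[0,1]^2\times[0,1]^2$ into two kinds of pairs of dyadic squares:
\begin{enumerate}[label={-}]
\item pairs of side $h\ge h_0$ that do not touch, but whose parents coincide or touch;
\item pairs of side $h_0$ that coincide or touch.
\end{enumerate}
Each point occurs in $O(\log N)$ pairs. On pairs of the second kind, replace the cost by zero.

Subdivide every square into cells of side $\rho h/8$, and take products of cells as blocks. On a block of the first kind, in local coordinates, the cost is
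\[
h^p\,\|e+(\hat z-\hat z')/8\|_2^p,\qquad1\le\|e\|_2\le6 .
\]
The Hessian of $\|\cdot\|_2^p$ at $e$ has eigenvalues $p\|e\|_2^{p-2}$ and $p(p-1)\|e\|_2^{p-2}$. Since $p\ne1$, these functions form a regular family of type (I).

\emph{Cost (c).} Apply the one-dimensional version of the preceding construction to each coordinate, and take products. Each point lies in $O(\rho^{-2}\log^2N)$ blocks. For $p>1$, the local costs form a family of type (II). In it, $\lambda_l$ equals $wh^p$ or $(1-w)h^p$ on separated pairs, and equals zero on the remaining pairs. For $p=1$, each retained summand is a row term plus a column term, so we take $\lambda_l=0$. The family does not depend on $w$.

In all three cases, let $\tilde c$ on a block be the tensor-product interpolant of the local cost, of degree $k+1$ in each variable, at equally spaced nodes in $[-\rho,\rho]^4$. Compute the nodal values to $O(\log N)$ bits, with absolute error at most $\rho^{k+2}$. The total interpolation error is then $O(\rho^{k+2})$, which is at most $\rho^{k+1}/2$ for large $N$. The rank is at most $(k+2)^2$, and each block needs a bounded number of cost evaluations.

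Finally, each point can list its blocks directly from its coordinates. Sorting these lists builds the partition in time $N^{1+2\gamma+o(1)}$. \qed

\end{document}
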